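# Efficiently Computing Succinct Trade-off Curves for Convex Problems with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number $d$ of objectives, an $\epsilon$-Pareto set can be constructed in polynomial time exactly when an associated *Gap* problem can be solved [PY]. The running time has $d$ in the exponent, even when the instance has a small $\epsilon$-Pareto set. We remove $d$ from the exponent for *convex* problems, such as multiobjective linear programs.

Suppose that the objective values lie in $[2^{-m},2^m]$ and that there is a fully polynomial Gap routine. We compute an $\epsilon$-Pareto set in time polynomial in the input size, in $1/\epsilon$, and in the size of the smallest $\delta$-Pareto set, where $\delta=(\epsilon/2dm)^c$ for an absolute constant $c$. It follows that a convex problem with an unbounded number of objectives has a fully polynomial approximation scheme *if and only if* it has a fully polynomial Gap routine and $\epsilon$-Pareto sets of size polynomial in the input and $1/\epsilon$.

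More generally, suppose that some $k$ solutions form a $\delta$-Pareto set. For any integer $B\ge2$ we find at most $k$ solutions that form an $\epsilon$-Pareto set for $\epsilon=\delta B^4\,\mathrm{poly}(m,\log(dk/\delta))$, provided this is at most 1, using $(dm/\delta)^{O(1+\log k/\log B)}$ Gap calls. We show that black-box algorithms need $d^{\Omega(\log k/\log(\epsilon/\delta))}$ calls in the worst case, that in polynomial time the loss in accuracy must grow polynomially with $m$ unless P=NP, and that the characterization fails without convexity unless P=UP.

## 1 Introduction

A radiation treatment plan is judged by the dose it delivers to each of many organs. A routing of traffic is judged by the load it puts on each link, and a control policy by each of the rewards it collects. In such problems the number $d$ of criteria grows with the instance. Still, many of the criteria may be compatible with each other, and then a short list of solutions can describe all the trade-offs that matter.

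The standard way to formalize such a list is the *$\epsilon$-Pareto set*: a set of solutions that matches every other solution within a factor $1+\epsilon$ in all objectives. Papadimitriou and Yannakakis [PY] showed that there is always one of size roughly $(m/\epsilon)^{d-1}$, where $m$ is the number of bits in the objective values. They also showed that, for fixed $d$, one can be constructed in polynomial time if and only if there is a polynomial routine for the *Gap* problem, an approximate test of whether a given vector of values can be achieved. Their construction makes about $(m/\epsilon)^d$ calls to this routine.

Vassilvitskii and Yannakakis [VY] asked for more. If the instance has a small $\epsilon$-Pareto set, can we find a small one, in time governed by *its* size rather than by the worst case? They gave such algorithms for two and three objectives. For arbitrary $d$ they could find the best single solution efficiently, but their general algorithm still makes $(m/\epsilon)^{\Theta(d)}$ calls. Later work improved the size guarantees [KP, DY]. To our knowledge, every general algorithm known still has $d$ in the exponent of its running time. Yet it is for large $d$ that the question matters most, since the worst case can then be exponentially larger than the best answer.

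For problems in general, the obstacle is real: a small Pareto set can be hard to find even when the Gap problem is easy. We show that the situation is different for *convex* problems, those in which any mixture of two solutions can be matched by a solution. This class contains multiobjective linear and convex programs, flows and Markov decision processes. It also contains every discrete problem once lotteries over solutions are allowed. Many of these have polynomial Gap routines for any number of objectives. We assume no smoothness, and we allow both maximization and minimization objectives with exponentially large ranges. *For a convex problem with a fully polynomial Gap routine, the only obstacle to a fully polynomial approximation scheme is the size of the answer.*

The algorithm is simple. It first covers all trade-offs among a few objectives at a time. It then repeatedly adds the midpoints of its solutions and merges pairs of solutions to keep the list short. The analysis rests on a geometric fact. If $h+1$ objectives are in conflict although any $h$ of them can be met together, then convexity fills in an $h$-dimensional surface of compromises, and covering this surface takes a number of points exponential in $h$. A short list therefore rules out large conflicts.

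Section 2 gives the definitions. In Section 3 we show that some assumption such as convexity is needed, unless P=UP. Section 4 treats convex problems. We first show that one cannot insist on the accuracy of the small set itself (Theorems 2 and 3). We then give the algorithm, which trades accuracy against time. If $k$ solutions achieve error $\delta$, it finds at most $k$ solutions with error $\delta B^4\,\mathrm{poly}(m,\log(dk/\delta))$, as long as this is at most 1, in $(dm/\delta)^{O(1+\log k/\log B)}$ Gap calls (Theorem 8). A suitable choice of $B$ makes the time polynomial, with an absolute exponent, in the size of the smallest Pareto set of polynomially finer accuracy (Theorem 9). This yields the characterization of the convex problems that have a fully polynomial approximation scheme (Theorem 10).

## 2 Preliminaries

An instance has a set of *solutions* and $d$ objective functions, each of which is to be maximized or minimized. We are given an integer $m\ge1$ such that all objective values lie in $[2^{-m},2^m]$. Both $d$ and $m$ are polynomially bounded in the size of the instance. The set of solutions may be infinite. We identify a solution with its vector of values. Logarithms are to base 2, except for $\ln$.

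A positive vector $u$ *dominates* $v$ if it is at least as good in every objective. To *relax* $v$ by a factor $\rho\ge1$ is to divide its maximization coordinates by $\rho$ and multiply its minimization coordinates by $\rho$. We say that $u$ *$\rho$-covers* $v$ if $u$ dominates $v$ relaxed by $\rho$. A set $\rho$-covers $v$ if one of its members does. Ratios multiply along a chain of coverings. Covering is also preserved by mixing: if each $u_j$ $\rho$-covers $v_j$, then any convex combination of the $u_j$ $\rho$-covers the same combination of the $v_j$.

An *$\epsilon$-Pareto set* is a set of solutions that $(1+\epsilon)$-covers every solution. We write $\mathrm{OPT}_\epsilon$ for its minimum size. A problem is in MFPTAS if an $\epsilon$-Pareto set can be constructed in *fully polynomial* time, that is, in time polynomial in the size of the input and $1/\epsilon$.

A vector is *achievable* if some solution dominates it. A problem is *convex* if, in every instance, every convex combination of solutions is achievable.

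The routine $\mathrm{GAP}_\delta(b)$ either returns a solution that dominates $b$, or reports that no solution is better than $b$ by a factor of at least $1+\delta$ in every objective. An algorithm is *generic* if it accesses the instance only through this routine, so that it can output only solutions returned by the routine, or mixtures of them.

Fix $\delta\in(0,1/2]$. The *grid* consists of the vectors whose coordinates are integer powers of $1+\delta$. To *round* $u$ is to replace it by the best grid vector that $u$ dominates. The rounded vector $(1+\delta)$-covers $u$. Since $\log(1+\delta)\ge\delta$, the numbers in $[2^{-m},2^m]$ have at most $4m/\delta$ rounded values. Keeping one solution for each rounded vector shows that
$$\mathrm{OPT}_\delta\le(4m/\delta)^d. \tag{1}$$

We use the Gap routine only through the operation TRY$(u)$, which rounds $u$, relaxes the result by $1+\delta$, and calls $\mathrm{GAP}_\delta$ on it. The definitions give two properties:

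- If $u$ is achievable, then TRY$(u)$ returns a solution.
- Any solution returned by TRY$(u)$ $(1+\delta)^2$-covers $u$.

All calls are made at grid points, so the lengths of the numbers do not build up from one call to the next.

## 3 General Problems

Without convexity, a Gap routine and small Pareto sets do not suffice. The example below adapts Angluin's lower bound for learning monotone DNF from membership queries [An]. Recall that UP consists of the languages that have an NP verifier with at most one witness per input.

**Theorem 1.** *If P $\ne$ UP, then there is a problem with a polynomial-time exact Gap routine and with Pareto sets of at most $d/2+1$ points, for which a $1/2$-Pareto set cannot be computed in polynomial time.*

*Proof.* Take a language in UP but not in P. View a witness for a given input as an assignment to $n$ variables, that is, as a set of $n$ literals. The solutions are the $n$ pairs $\{v,\bar v\}$, and the witness if there is one. For each literal there is a minimization objective, equal to 2 if the solution contains the literal and to 1 otherwise.

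To answer a query $b$, report NO if some $b_\ell<1$, and otherwise let $A=\{\ell:b_\ell\ge2\}$. If $A$ contains a complementary pair, return the pair. If not, $A$ contains at most one full assignment, and we run the verifier on it. No pair $3/2$-covers the witness. Hence a $1/2$-Pareto set contains the witness if there is one, and so decides the language. □

## 4 Convex Problems

Section 4.1 shows that some loss in accuracy is unavoidable. Section 4.2 presents the algorithm and Section 4.3 analyzes it. In Section 4.4 we choose the parameters for a given $\epsilon$ and derive the characterization. Section 4.5 gives applications.

### 4.1 Lower Bounds

Suppose that there is a $\delta$-Pareto set with $k$ points, and we are content with an $\epsilon$-Pareto set. We call $\epsilon/\delta$ the *loss*. The first bound relates the loss to the number of Gap calls.

**Theorem 2.** *For all integers $r\ge2$, $n\ge16$ and $q\ge16$ there is a family of convex instances with $d=rn$, $m=1$ and $\mathrm{OPT}_{2/q}\le(q+1)^{r+1}$ that has the following property. Any generic algorithm that returns a $1/4$-Pareto set with probability at least $1/2$ must make at least $\frac12(n/4)^{r/2}$ Gap calls in the worst case.*

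*Proof.* Divide the $d$ coordinates into $r$ blocks of size $n$. For $x\in[0,1]^d$ let $N(x)$ be the sum, over the blocks, of the largest coordinate of $x$ in the block. Let $V=\{x\in[0,1]^d:N(x)\le r/2\}$. For a set $Z$ consisting of one coordinate from each block, let $e_Z$ be its characteristic vector. The instance $K_Z$ has as solutions the convex hull of $V\cup\{e_Z\}$, and we maximize $1+x_i$ for every $i$.

Every point of $K_Z$ is dominated by a point $\mu e_Z+t$, where $t\in(1-\mu)V$ is constant on each block. Round $\mu$ and $t$ down to multiples of $1/q$. The point stays in $K_Z$ and loses at most $2/q$ in each coordinate. This gives the bound on $\mathrm{OPT}_{2/q}$.

A solution that $5/4$-covers $e_Z$ is at least $3/5$ on $Z$, so it lies outside $V$. Thus the algorithm has to obtain a solution outside $V$.

On a query $b$, let $y_i=\max(b_i-1,0)$. The Gap routine returns $y$ if $y\in V$. If $y\notin V$ but some point of $K_Z$ dominates $y$, it returns such a point, and we call the query *useful*. Otherwise it reports NO.

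Consider a useful query, so that $y\le\mu e_Z+(1-\mu)v$ with $v\in V$. Let $a$ be the number of blocks in which $y$ has a unique largest coordinate and that coordinate is in $Z$. In every other block the maximum of $y$ is attained outside $Z$. Hence $N(y)\le\mu a+(1-\mu)r/2$, and since $y\notin V$ we get $a>r/2$. For a fixed query and a uniformly random $Z$, this has probability at most $2^rn^{-r/2}$. Until the first useful query, the answers do not depend on $Z$ and all returned solutions lie in $V$. A union bound over the queries completes the proof. □

Let $k=(q+1)^{r+1}$. The loss in the theorem is $q/8$, and for $n\ge r$ the number of calls is $d^{\Omega(\log k/\log q)}$. If $q=n^{o(1)}$ and $r=\lfloor\log n/\log q\rfloor$, then $k$ is polynomial in $d$ and the number of calls is not. So a generic polynomial algorithm must lose a positive power of $d$.

It must also lose a power of $m$, and this holds even for explicit linear programs. The reduction starts from the device of complementary pairs used in [GK].

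**Theorem 3.** *Fix $0<a<1$ and $b>0$, and let $\delta=1/(m^ad^b)$. Unless P=NP, no algorithm that runs in time polynomial in $k$ and the size of a given multiobjective linear program can always either return a $1/4$-Pareto set or correctly report that $\mathrm{OPT}_\delta>k$.*

*Proof.* Take a 3-CNF formula with $n\ge3$ variables. Let $\Lambda=2n$ and $H=n^C$, for a constant $C$. Let $\varphi$ be the piecewise linear function on $[0,H]$ with $\varphi(j)=\Lambda^{-j}$ for $j=0,\dots,H-1$ and $\varphi(H)=0$. It is convex and decreasing.

The program has a variable $x_\ell\in[0,1]$ for each literal, a variable $y_v$ with $0\le y_v\le\min(x_v,x_{\bar v})$ for each Boolean variable, and a variable $t\in[0,H]$. For each clause $A$ we require
$$\sum_{\ell\in A}x_\ell+\sum_vy_v\ge\varphi(t),$$
which amounts to $H$ linear inequalities. We minimize $1+t/H$, and $\Lambda^{-H}+x_\ell$ for every literal. Thus $d=2n+1$ and $m=O(H\log n)$. For large enough $C$ and $n$ we have $\delta\ge2/H$. Call a solution *revealing* if $t\le H-2$ and $\min(x_v,x_{\bar v})<\Lambda^{1-H}$ for all $v$.

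Suppose that the formula is satisfiable. Setting $x_\ell=1$ on the true literals and all other variables to 0 gives a solution. Any solution that $5/4$-covers it is revealing.

Suppose that the formula is unsatisfiable. Take a solution with $t\le H-2$ and let $j=\lceil t\rceil$. We claim that $\min(x_v,x_{\bar v})\ge\Lambda^{-j-1}$ for some $v$. This is clear if $\sum_vy_v\ge\Lambda^{-j}/2$. Otherwise every clause has a literal with $x_\ell\ge\Lambda^{-j}/6\ge\Lambda^{-j-1}$, and these literals must include a complementary pair.

So no solution is revealing. Moreover, our solution is $(1+2/H)$-covered by the one with $x_v=x_{\bar v}=y_v=\Lambda^{-j-1}$, $t=j+1$, and all other variables 0. The solutions with $t>H-2$ are $(1+2/H)$-covered by the one with $x=y=0$ and $t=H$. Hence $\mathrm{OPT}_\delta\le nH+1$.

Run the algorithm with $k=nH+1$. The formula is satisfiable if and only if the algorithm reports $\mathrm{OPT}_\delta>k$ or returns a revealing solution. □

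### 4.2 The Algorithm

We are given $\delta\in(0,1)$ and integers $k\ge1$ and $B\ge2$. Let $h$ be the least integer with $B^h>k$, and put
$$\lambda=\lceil2m+\log(dk/\delta)\rceil,\qquad\epsilon=\lambda^{30}B^4\delta .$$
We assume that $\epsilon\le1$. Then $\delta\le1/16$, so $\lambda\ge\log k+6$ and $h+1\le\lambda$. We have made no attempt to optimize the exponents.

We first describe the procedure REDUCE$(X)$, which shortens a list $X$ of solutions. As long as $|X|>k$, it makes the following pass.

```
Pass of REDUCE:
  U = ∅;  Y = ∅
  For each u in X:
  { For each v in U, until some call returns a solution:
      { w = the coordinatewise better of u and v, relaxed by 1+δ
        call TRY(w) }
    If a solution was returned, add it to Y and delete that v from U
    else add u to U
    If |U| > k, halt the whole algorithm and report OPT_δ > k
  }
  X = Y ∪ U
```

**Lemma 4.** *If REDUCE reports that $\mathrm{OPT}_\delta>k$, the report is correct. Otherwise, on a list of $N\ge1$ solutions, it makes at most $\log N+1$ passes of at most $kN$ calls each. It returns at most $k$ solutions that $(1+\delta)^{3(\log N+1)}$-cover the list.*

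*Proof.* If one solution $(1+\delta)$-covers both $u$ and $v$, then it dominates $w$, so TRY$(w)$ succeeds. Every two members of $U$ have been tried without success. Hence they need different members of a $\delta$-Pareto set, and the report is correct.

A solution returned by TRY$(w)$ $(1+\delta)^3$-covers both $u$ and $v$. A completed pass leaves at most $(|X|+k)/2$ solutions, so it at least halves the excess $|X|-k$. □

The algorithm has two phases. The number $T$ of rounds in the second phase is defined by
$$E=2^7\lambda^5B^2,\qquad J=2\lambda^2,\qquad T=(JE+1)\lambda .$$

```
Phase 1: SEED
  X = ∅
  For each set S of min(h,d) objectives,
  and each assignment of rounded values to the objectives in S:
  { give every other objective its worst value (2^{-m} or 2^m)
    call TRY on the resulting vector; add the solution, if any, to X }
  Q_0 = REDUCE(X)

Phase 2: MIX
  For t = 0, ..., T-1:
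    Q_{t+1} = REDUCE( { TRY((u+v)/2) : u, v in Q_t } )
  Return Q_T
```

In Phase 2 we allow $u=v$. By convexity, TRY returns a solution on every midpoint.

### 4.3 Analysis

Assume that the instance has a solution and that the algorithm never reports $\mathrm{OPT}_\delta>k$. We will show that $Q_T$ is an $\epsilon$-Pareto set. Define
$$\eta=2^{13}\lambda^9B^2\delta,\qquad\tau=2^8\lambda^7B^2\eta .$$
Since $\lambda^{12}\ge2^{24}$, we have
$$8\lambda^2\tau\le\epsilon\le1. \tag{2}$$

Group the rounds into epochs of $\lambda$ rounds each. For $0\le e\le JE+1$, let $R_e=Q_{e\lambda}$, and let $H_e$ be the convex hull of $R_0\cup\dots\cup R_e$.

**Lemma 5.**

1. *For every solution $z$ and every set $S$ of at most $h$ objectives, some member of $R_0$ $(1+\eta)$-covers $z$ in the objectives of $S$.*
2. *For $0\le e\le JE$, the set $R_{e+1}$ $(1+\eta)$-covers every point of $H_e$.*

*Proof.* Note first that $(1+\delta)^p\le\exp(\eta/2)\le1+\eta$ whenever $p\le2^{12}\lambda^9B^2$.

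1. Phase 1 tries a vector that agrees on $S$ with the rounding of $z$ and is dominated by $z$. The solution returned $(1+\delta)^3$-covers $z$ on $S$. We have $|X|\le(4dm/\delta)^h\le2^{\lambda h}$, so REDUCE loses a further factor of at most $(1+\delta)^{3\lambda^2}$. The total ratio is at most $1+\eta$.

2. Let $\gamma=(1+\delta)^{6\lambda}$. By Lemma 4 with $N\le k^2$, the set $Q_{t+1}$ $\gamma$-covers the midpoint of any two members of $Q_t$, and in particular it $\gamma$-covers $Q_t$ itself. By induction on $j$, the set $Q_{t+j}$ $\gamma^j$-covers every average of $2^j$ members of $Q_t$, with repetitions allowed.

Take $u\in H_e$. Each member of $R_0\cup\dots\cup R_e$ is $\gamma^{e\lambda}$-covered by $R_e$. Hence $u$ is $\gamma^{e\lambda}$-covered by a convex combination $u'$ of the at most $k$ members of $R_e$. Change each weight by at most $2^{-\lambda}$ so that the weights become multiples of $2^{-\lambda}$ and still sum to 1. Every coordinate moves by at most $k2^{-\lambda}2^m\le\delta2^{-m}$, so the new point $(1+\delta)$-covers $u'$. It is an average of $2^\lambda$ members of $R_e$, and so it is $\gamma^\lambda$-covered by $R_{e+1}$. The total ratio is at most $(1+\delta)^{6\lambda T+1}$. Since $T\le2^9\lambda^8B^2$, this is at most $1+\eta$. □

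The next lemma is the heart of the proof. Think of a point $x\in\mathbb R^n_{\ge0}$ as recording by how much a solution misses each of $n$ goals. Any $n-1$ of the goals can be met exactly. If all $n$ cannot be nearly met, then a convex surface separates the attainable points from the origin, and we want to conclude that covering it takes many points.

There are two difficulties. First, the surface may be so steep that one point covers a large part of it. We locate a well-balanced piece by maximizing a suitable potential. Second, the points that cover one hull may lie outside it, in the next hull. We pick an epoch in which the potential hardly changes.

Call a set $M\subseteq\mathbb R^n_{\ge0}$ *upward closed* if $x\in M$ and $x'\ge x$ imply $x'\in M$. Let $\mathbf 1$ denote the all-ones vector.

**Lemma 6.** *Let $h\ge1$, $B\ge2$ and $E$ be integers, and let $n=h+1$. Let $\eta>0$, $0<\tau\le1\le\Delta$ and $L\ge\max(1,\ln(\Delta/\tau))$ satisfy*
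$$E\ge128\,n^4B^2L,\qquad\tau\ge256\,n^6B^2L\,\eta .$$
*Let $M_0\subseteq M_1\subseteq\dots\subseteq M_E$ be convex, upward closed subsets of $\mathbb R^n_{\ge0}$ such that:*

*(i) $M_0$ contains $\Delta$ times each of the $n$ unit vectors;*

*(ii) for every $t<E$ there is a set $P_t\subseteq M_{t+1}$ of fewer than $B^h$ points such that, for every $x\in M_t$, some $p\in P_t$ has $p_a\le x_a+\eta(2+x_a)$ for all $a$.*

*Then $\tau\mathbf 1\in M_E$.*

*Proof.* Suppose that $\tau\mathbf 1\notin M_E$. For $x$ with positive coordinates define
$$G(x)=\sum_{a=1}^n\Big(\ln\frac{x_a}{\tau}-\frac{nL\tau}{x_a}\Big),$$
and let $G_t$ be the supremum of $G$ over the positive points outside $M_t$. Put $\phi=1/(8n^2B^2)$.

*Choosing the epoch.* By (i), convexity and upward closure, a point outside $M_t$ has $\sum_ax_a<\Delta$. So $\ln(x_a/\tau)\le L$ for all $a$, and $G_t\le nL$. Also $G_t\ge G(\tau\mathbf 1)=-n^2L$. The sequence $G_t$ is nonincreasing, so there is a $t<E$ with
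$$G_t-G_{t+1}\le2n^2L/E\le\phi/8. \tag{3}$$
Fix this $t$.

*Choosing the piece of surface.* A point outside $M_{t+1}$ with $G(x)\ge-n^2L$ has $nL\tau/x_a\le nL+n^2L$, that is, $x_a\ge\tau/(n+1)$, for all $a$. Hence a maximizing sequence for $G_{t+1}$ can be taken in the box $[\tau/(n+1),\Delta]^n$. Let $c$ be a limit point of it. Then $G(c)=G_{t+1}$, and $c$ is not in the interior of $M_{t+1}$. Define
$$w_a=1+\frac{nL\tau}{c_a},\qquad v_a(x)=w_a\Big(\frac{x_a}{c_a}-1\Big).$$
We have $1\le w_a\le1+n(n+1)L\le2n^2L$, and $\sum_av_a(x)=\nabla G(c)\cdot(x-c)$.

Since $M_{t+1}$ is convex, there is a vector $\nu\ne0$ with $\nu\cdot(x-c)\ge0$ for all $x\in M_{t+1}$. All positive points with $G(x)>G(c)$ belong to $M_{t+1}$. So $\nu\cdot y\ge0$ for every direction $y$ with $\nabla G(c)\cdot y>0$, and $\nu$ must be a positive multiple of $\nabla G(c)$. Therefore
$$\sum_av_a(x)\ge0\quad\text{for all }x\in M_{t+1}. \tag{4}$$

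Next let $x$ be a point with $|v_a(x)|\le1/2$ for all $a$. Write $v_a=v_a(x)$ and $u_a=v_a/w_a$. Using $\ln(1+u)\ge u/(1+u)$, we get
$$G(x)-G(c)=\sum_a\Big(\ln(1+u_a)+\frac{(w_a-1)u_a}{1+u_a}\Big)\ge\sum_a\frac{w_au_a}{1+u_a}\ge\sum_av_a-2\sum_av_a^2 .$$
If the last expression exceeds $\phi/8$, then $G(x)>G_t$ by (3), and so $x\in M_t$.

*Counting.* For each $(j_1,\dots,j_h)\in\{0,\dots,B-1\}^h$, define a *test point* by
$$v_a=\phi j_a\quad(a\le h),\qquad v_n=\phi/2-\phi\sum_{a\le h}j_a .$$
A test point has $|v_a|\le h\phi B\le1/2$, $\sum_av_a=\phi/2$ and $\sum_av_a^2\le n^2\phi^2B^2=\phi/8$. So $\sum_av_a-2\sum_av_a^2\ge\phi/4$, and all $B^h$ test points lie in $M_t$.

Let $x$ be a test point and let $p\in P_t$ be as in (ii). Since $x_a\le3c_a/2$ and $c_a\ge\tau/(n+1)$,
$$v_a(p)-v_a(x)\le w_a\eta\,\frac{2+x_a}{c_a}\le2n^2L\eta\Big(\frac{2(n+1)}{\tau}+\frac32\Big)\le\frac{8n^3L\eta}{\tau}\le\frac{\phi}{4n}.$$
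As $|P_t|<B^h$, two distinct test points $x,x'$ share the same $p$. Both have $\sum_av_a=\phi/2$, and they differ by at least $\phi$ in some $v_a$. Hence $\sum_a\min(v_a(x),v_a(x'))\le-\phi/2$. It follows that $\sum_av_a(p)\le-\phi/2+\phi/4<0$. This contradicts (4), because $p\in M_{t+1}$. □

Now fix an arbitrary solution $z$. The *shortfall* of a positive vector $u$ in objective $i$ is
$$\sigma_i(u)=\begin{cases}\max(0,\,1-u_i/z_i)&\text{if $i$ is maximized,}\\ \max(0,\,u_i/z_i-1)&\text{if $i$ is minimized.}\end{cases}$$
For a nonempty set $S$ of objectives, let $\sigma_S=\max_{i\in S}\sigma_i$. The function $\sigma_S$ is convex, and it is at most $4^m$ on every $H_e$. If $u'$ $(1+\eta)$-covers $u$ in the objectives of $S$, then
$$\sigma_S(u')\le\sigma_S(u)+\eta\,(1+\sigma_S(u)). \tag{5}$$
This is immediate for a minimization objective. For a maximization objective it follows from $u'_i/z_i\ge(1-\sigma_i(u))(1-\eta)\ge1-\sigma_i(u)-\eta$.

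We extend the coverage from $h$ objectives to all of them by treating a whole block of objectives as one goal. Let $s_0=h$ and $s_{i+1}=s_i+\lfloor s_i/h\rfloor$. Let $\theta_i=\eta+i\tau$. By (2), $\theta_i\le1$ for $i\le J$.

**Lemma 7.** *For $0\le i\le J$ and every nonempty set $S$ of at most $s_i$ objectives, there is a point $u\in H_{iE}$ with $\sigma_S(u)\le\theta_i$.*

*Proof.* The case $i=0$ follows from part 1 of Lemma 5 and (5). Assume the claim for some $i<J$. The hulls $H_e$ are nested, so we need only consider a set $S$ with $s_i<|S|\le s_{i+1}$.

Since $h(|S|-s_i)\le s_i$, we have $(h+1)(|S|-s_i)\le|S|$. So we can partition $S$ into $n=h+1$ blocks $I_1,\dots,I_n$, each of size at least $|S|-s_i$. For $0\le t\le E$, let
$$M_t=\{x\in\mathbb R^n_{\ge0}:\ \text{some }u\in H_{iE+t}\text{ has }\sigma_{I_a}(u)\le\theta_i+x_a\text{ for all }a\}.$$
These sets are nested and upward closed. They are convex because the hulls and the functions $\sigma_{I_a}$ are.

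We apply Lemma 6 with $\Delta=4^m$ and $L=\lambda$. Its numerical conditions hold because $n\le\lambda$ and $\delta\le\tau\le1$.

For condition (i), note that $|S\setminus I_a|\le s_i$. By the induction hypothesis, some point of $H_{iE}$ has shortfall at most $\theta_i$ in every block other than $I_a$. Its shortfall in $I_a$ is at most $\Delta$.

For condition (ii), associate with each $q\in R_{iE+t+1}$ the point $p$ with $p_a=\max(0,\sigma_{I_a}(q)-\theta_i)$. These at most $k<B^h$ points lie in $M_{t+1}$, and they form $P_t$. Let $x\in M_t$ have the witness $u$. By part 2 of Lemma 5, some $q\in R_{iE+t+1}$ $(1+\eta)$-covers $u$. By (5), its point $p$ satisfies
$$p_a\le x_a+\eta(1+\theta_i+x_a)\le x_a+\eta(2+x_a).$$

Thus $\tau\mathbf 1\in M_E$. This says that some $u\in H_{(i+1)E}$ has $\sigma_S(u)\le\theta_i+\tau=\theta_{i+1}$. □

Since $\lfloor s/h\rfloor\ge s/(2h)$ for $s\ge h$, the sequence $s_i$ at least doubles every $2h$ steps. As $J\ge2h\lambda$, we get $s_J\ge2^\lambda\ge d$. So Lemma 7 applies to the set of all objectives, and some $u\in H_{JE}$ has shortfall at most $\theta_J$ in every objective. By Lemma 5, (5) and (2), some member of $R_{JE+1}=Q_T$ has shortfall at most
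$$\theta_J+2\eta=J\tau+3\eta\le4\lambda^2\tau\le\epsilon/2$$
in every objective. This solution $(1+\epsilon)$-covers $z$, because $1/(1-\epsilon/2)\le1+\epsilon$.

It remains to count the calls. Phase 1 makes $O(k\lambda^2(4dm/\delta)^h)$ calls. Phase 2 makes $O(Tk^3\lambda)=O(k^3\lambda^9B^2)=O(k^3/\delta)$ calls. Since $k<B^h\le\delta^{-h}$ and $\lambda^2\le1/\delta$, both bounds are $(dm/\delta)^{O(h)}$. The remaining work is polynomial per call. We have proved the following.

**Theorem 8.** *Consider an instance of a convex problem with any number $d$ of objectives. Let $\delta\in(0,1)$, let $k\ge1$ and $B\ge2$ be integers, and let $\lambda=\lceil2m+\log(dk/\delta)\rceil$ and $h=\lfloor\log k/\log B\rfloor+1$. Suppose that $\epsilon=\lambda^{30}B^4\delta\le1$. Then the algorithm either returns an $\epsilon$-Pareto set with at most $k$ points, or correctly reports that $\mathrm{OPT}_\delta>k$. It is deterministic and generic, and it makes*
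$$O\big(k\lambda^2(4dm/\delta)^h+k^3/\delta\big)=(dm/\delta)^{O(h)}$$
*calls to $\mathrm{GAP}_\delta$, with polynomial additional work per call.*

Consider the instances of Theorem 2 with $n\ge r$ and $64\lambda^{60}\le q\le d$. Taking $\delta=2/q$ and $B=\lfloor q^{1/8}\rfloor$ gives a $1/4$-Pareto set in $d^{O(\log k/\log q)}$ calls. So in this range the exponent is optimal up to a constant factor. Theorem 3 shows that, unless P=NP, the loss must also contain a power of $m$.

### 4.4 Algorithm for a Given $\epsilon$

If $B$ is a fixed power of $1/\delta$, then the cost of Phase 1 is polynomial in $k$, however large $k$ is. The algorithm also need not be told $k$.

**Theorem 9.** *There is an absolute constant $c$ with the following property. For any instance of a convex problem and any rational $\epsilon\in(0,1]$, let $\delta=(\epsilon/2dm)^c$. A deterministic generic algorithm computes an $\epsilon$-Pareto set with at most $\mathrm{OPT}_\delta$ points. It makes $(dm\cdot\mathrm{OPT}_\delta/\epsilon)^{O(1)}$ calls to $\mathrm{GAP}_\delta$, with polynomial additional work per call. The exponents do not depend on $d$.*

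*Proof.* Let $x=2dm/\epsilon\ge2$, so that $\delta=x^{-c}$, and let $B=\lceil\delta^{-1/8}\rceil$. Run the algorithm of Theorem 8 with $k=1,2,\dots$ until it returns a set. This happens for some $k\le\mathrm{OPT}_\delta$.

By (1), every run has $\log k\le d(c+2)\log x$, and hence $\lambda\le(2c+5)x^2$. Therefore
$$\lambda^{30}B^4\delta\le16\,(2c+5)^{30}x^{60-c/2}\le1/x\le\epsilon$$
when $c$ is a large enough absolute constant. So Theorem 8 applies to every run, and the returned set is an $\epsilon$-Pareto set.

Finally, $4dm\le1/\delta$ and $B^{h-1}\le k$, so
$$(4dm/\delta)^h\le\delta^{-2h}\le\delta^{-2}B^{16(h-1)}\le\delta^{-2}k^{16}.$$
The bound on the number of calls follows from Theorem 8. □

We can now extend the characterization of [PY] to convex problems with an unbounded number of objectives.

**Theorem 10.** *A convex problem, in which the number of objectives may grow with the instance, is in MFPTAS if and only if both of the following hold:*

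*(a) it has a fully polynomial Gap routine;*

*(b) there is a polynomial $p$ such that $\mathrm{OPT}_\epsilon\le p(|I|,1/\epsilon)$ for every instance $I$ and every $\epsilon\in(0,1]$.*

*Proof.* Suppose that the problem is in MFPTAS. Condition (b) holds because the scheme has to write down its output. For (a), as in [PY], we answer $\mathrm{GAP}_\delta(b)$ by constructing a $\delta$-Pareto set and checking whether one of its members dominates $b$.

Conversely, suppose that (a) and (b) hold. In Theorem 9, $1/\delta$ is polynomial in $|I|$ and $1/\epsilon$. By (b), so is $\mathrm{OPT}_\delta$. By (a), each call takes polynomial time. □

For fixed $d$, condition (b) always holds, by (1). For unbounded $d$ it is plainly necessary, and the theorem says that for convex problems nothing else has to be added. By Theorem 1, this is false for general problems unless P=UP.

### 4.5 Applications

Once a fine Pareto set is available, the Set Cover reduction of [VY] makes it nearly minimum. For the problems of Theorem 10, the whole computation is now polynomial for any number of objectives.

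**Corollary 11.** *Consider a convex problem that satisfies (a) and (b), and let $0<\epsilon<\epsilon'\le1$. In time polynomial in the input size and $1/(\epsilon'-\epsilon)$, we can compute an $\epsilon'$-Pareto set of size $O(\log(|I|/(\epsilon'-\epsilon)))\cdot\mathrm{OPT}_\epsilon$.*

*Proof.* Let $\gamma=(\epsilon'-\epsilon)/6$, so that $(1+\epsilon)(1+\gamma)^2\le1+\epsilon'$. Compute a $\gamma$-Pareto set $R$ by Theorem 9. Replace each member of a smallest $\epsilon$-Pareto set by a member of $R$ that $(1+\gamma)$-covers it. This shows that some $\mathrm{OPT}_\epsilon$ members of $R$ $(1+\epsilon)(1+\gamma)$-cover $R$. The greedy Set Cover algorithm finds such a cover with at most $(1+\ln|R|)\mathrm{OPT}_\epsilon$ members, and this cover is an $\epsilon'$-Pareto set. □

For a multiobjective linear program with values in $[2^{-m},2^m]$, a Gap call is one linear feasibility problem, so (a) is automatic. The same is true of flows, and of Markov decision processes written as linear programs. For lotteries over the solutions of a linear combinatorial problem, (a) follows from the ellipsoid method whenever weighted sums of the objectives can be optimized exactly in polynomial time [GLS]. In all these cases, a class of instances has a fully polynomial approximation scheme exactly when it satisfies (b).

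Condition (b) holds, for example, when the trade-off surface consists of polynomially many simplices of bounded dimension. Suppose that every solution is dominated by a convex combination of at most $r$ out of $N$ fixed solutions. Round each weight except the largest down to a power of $1+\gamma$, or to 0 if it is below $\gamma4^{-m}$, and add the surplus to the largest weight. Every coordinate changes by a relative amount $O(r\gamma)$. Taking $\gamma=\Theta(\delta/r)$ gives
$$\mathrm{OPT}_\delta\le\big(N\cdot\mathrm{poly}(r,m,1/\delta)\big)^r .$$
So for fixed $r$ and polynomial $N$, a fully polynomial Gap routine yields a fully polynomial scheme, whatever the number of objectives, variables and constraints. The algorithm does not need to know $r$ or the $N$ solutions.

## 5 Conclusions

We asked whether a succinct trade-off curve can be found in time that depends on its own size and is not exponential in the number of objectives. For convex problems with a Gap routine the answer is yes, provided that the size is measured at a polynomially finer accuracy. The lower bounds show that a polynomial change in accuracy is needed. They also show that the exponent of Theorem 8 has the right order for generic algorithms when the loss lies between a polylogarithm and $d$.

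The closest earlier result that we know of concerns exact computation. Eppstein and Löffler [EL] showed that an intersection of $n$ halfspaces whose bounded faces have dimension at most $r$ has $O(n^r)$ vertices, and that these can be listed in polynomial time for fixed $r$, in any ambient dimension. Their algorithm needs the halfspaces explicitly and the dimension bound exactly. We need only a Gap routine and a bound on the size of an approximate cover.

That a few criteria at a time can decide Pareto optimality in convex problems is also known, with a bound in terms of the number of decision variables [EN]. Our bound $h$ depends on the size of the cover instead. The induction over $h+1$ blocks in Lemma 7 is modeled on the proof of the Baker–Pixley theorem [BP].

For convex maximization problems, Compton et al. [CL+] recently gave worst-case bounds on the size of $\epsilon$-Pareto sets that are independent of the range of values but exponential in $d$. For exact enumeration in discrete problems, the known output-sensitive bounds have $\lfloor d/2\rfloor$ in the exponent [KLV]. Bökler et al. [BE+] conjecture that the extreme points of a multiobjective linear program can be listed exactly in output-polynomial time. Our results do not settle that conjecture.

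Several questions remain. Our polynomials have large degree, and the analysis is surely wasteful. Can the loss be made nearly linear in $m$, which would match Theorem 3? Can the number of Gap calls in Theorem 9 be made nearly linear in $\mathrm{OPT}_\delta$? Finally, which natural problems that are not convex also satisfy the characterization of Theorem 10?
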